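\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\emp}{\varnothing}

\title{Functional Dependence in Generic Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harjes and Naumov axiomatized functional dependence between strategies in pure Nash equilibria of games over a dependency graph. This paper asks which laws of dependence hold when the pay-offs are generic. For mixed equilibria of finite games over any finite undirected graph, a sound and complete system is obtained by adding two axioms about players whose strategy is the same in all equilibria. The new system is not, in general, a Horn theory, and deciding whether a set of dependencies implies a disjunction of two dependencies becomes coNP-complete. For pure equilibria of generic games, one additional axiom suffices.
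\end{abstract}

\section{Introduction}

\noindent{\bf Dependence and Ties.}
A set of players $A$ functionally determines a set of players $B$, written $A\rhd B$, if any two Nash equilibria that agree on $A$ also agree on $B$. Consider the game in Table~\ref{tie}. If $\varepsilon=0$, then both $(a_1,b_1)$ and $(a_2,b_1)$ are equilibria, so $b\rhd a$ is false. For every other $\varepsilon$ the equilibrium is unique, so $b\rhd a$ is true. The dependence failed only because of an exact tie. We ask what the laws of functional dependence are once all such coincidences are excluded.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & $b_1$ & $b_2$\\ \hline
$a_1$ & $1,1$ & $0,0$\\
$a_2$ & $1+\varepsilon,1$ & $0,0$
\end{tabular}
\caption{A game with a tie at $\varepsilon=0$}\label{tie}
\end{table}

\noindent{\bf Dependency Graphs.}
In a game over a graph~\cite{kls}, the players are the vertices, and a player's pay-off is affected only by that player and its neighbors. Harjes and Naumov~\cite{hn,hnfull} proved that dependence in pure equilibria of such games is completely described by Armstrong's axioms~\cite{armstrong} and one further axiom, Contiguity.

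Their counterexamples use ties freely. For the path $\Gamma_1$ in Figure~\ref{graphs}, they refute $a\rhd c\to b\rhd c$ by a game in which $a$ and $c$ are always paid zero. For pure equilibria, ties are unavoidable here: without them $c$ has a unique best response, and so $b\rhd c$. Mixed equilibria behave differently, because a randomizing player is indifferent in any game. Our results give a nonempty open set of games over $\Gamma_1$ in which $b$ uses the same mixed strategy in all equilibria, while $a$ and $c$ vary and determine each other.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[p/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node[p](a) at (0,0){$a$};\node[p](b) at (1,0){$b$};\node[p](c) at (2,0){$c$};
\draw (a)--(b)--(c);\node at (1,-.8){$\Gamma_1$};
\node[p](e) at (4,0){$a$};\node[p](f) at (5,0){$b$};\node[p](g) at (6,0){$c$};\node[p](h) at (5,1){$d$};
\draw (e)--(f)--(g);\draw (f)--(h);\node at (5,-.8){$\Gamma_2$};
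\node[p](i) at (8,0){$a$};\node[p](j) at (9,0){$b$};\node[p](k) at (10,0){$c$};\node[p](l) at (11,0){$d$};
\draw (i)--(j)--(k)--(l);\node at (9.5,-.8){$\Gamma_3$};
\end{tikzpicture}
\caption{Three dependency graphs}\label{graphs}
\end{figure}

This behavior obeys laws of its own. Suppose that the center $b$ of the star $\Gamma_2$ has the same strategy in all mixed equilibria. Then, for almost all pay-offs, the strategy of a leaf reveals either nothing or the whole equilibrium:
\begin{equation}\label{star}
\emp\rhd b\to(\emp\rhd a\ \vee\ a\rhd c,d).
\end{equation}
With ties this is false: give $b$ one strategy, and give each leaf two strategies and a constant pay-off.

Our main result is that two new axioms, Rigidity and Mirror, account for all such laws. Together with the axioms of Harjes and Naumov, they are sound and complete for mixed equilibria of generic finite games over any given graph. We also axiomatize the simpler case of pure equilibria. Finally, we show that an implication problem which takes polynomial time for the original system is coNP-complete once Rigidity and Mirror are added.

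The language, the first four axioms and the use of a maximal consistent set come from~\cite{hn,hnfull}. The completeness proof in~\cite{hnfull} removes unwanted profiles by subgames that have no pure equilibrium, and it combines counterexamples by a product of games. Neither step is available for generic mixed equilibria. Such equilibria always exist, and formula~(\ref{star}) is not preserved by products. In related logical work, Harjes and Naumov~\cite{cellular} axiomatized dependence between single players in cellular games, and Naumov and Nicholls~\cite{nn} showed that interchangeability has the same logic for pure, mixed, strict and strict mixed equilibria.

Generic games have finitely many equilibria, all of them regular~\cite{wilson,harsanyi}. The solutions of their indifference equations were counted by McKelvey and McLennan~\cite{mm} and, for games over graphs, by Datta~\cite{datta} and by Hu, Wang and Wang~\cite{hww}. Our question concerns the sets of players on which two equilibria can coincide. To our knowledge, it has not been considered for generic games before.

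\section{Syntax and Semantics}

Throughout, $\Gamma=(V,E)$ is a finite simple undirected graph. For $W\subseteq V$, let $\Adj(W)$ be the set of vertices that have a neighbor in $W$, and let $\Adj^+(W)=W\cup\Adj(W)$. The \emph{border} of $W$ is ${\cal B}(W)=W\cap\Adj(V\setminus W)$. A \emph{cut} is a partition $(U,W)$ of $V$. We write $v$ for $\{v\}$ and $A,B$ for $A\cup B$.

\begin{definition}
The formulas in $\Phi(\Gamma)$ are built from $\bot$ and the atoms $A\rhd B$, where $A,B\subseteq V$, by means of $\to$. The other Boolean connectives are abbreviations.
\end{definition}

\begin{definition}
A game over $\Gamma$ assigns to each $v\in V$ a finite nonempty set $S_v$ of strategies and a pay-off table $u_v:\prod_{w\in\Adj^+(v)}S_w\to\mathbb R$. The game is generic if the entries of all these tables are algebraically independent over $\mathbb Q$.
\end{definition}

Once the strategy sets are fixed, a game is a point of a Euclidean space. The non-generic games form a countable union of algebraic hypersurfaces, so they have measure zero.

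By $\NE(G)$ we denote the set of all \emph{mixed} Nash equilibria of $G$, including the pure ones. For mixed profiles $s$ and $t$, let $\Delta(s,t)$ be the set of players $v$ whose distributions $s_v$ and $t_v$ differ. We write $s=_At$ if $\Delta(s,t)$ misses $A$.

\begin{definition}
$G\vDash A\rhd B$ if $s=_At$ implies $s=_Bt$ for all $s,t\in\NE(G)$. The connectives have their classical meaning. The relation $\vDash_p$ is defined in the same way, using pure equilibria only.
\end{definition}

Thus $\emp\rhd v$ says that $v$ has the same strategy in all equilibria. We call such a player \emph{constant}.

\section{Axioms}

For $W\subseteq\Adj(v)$, let
$$W^v=\Adj^+(W)\setminus\{v\}.$$
This is the set of all players other than $v$ who can affect the pay-offs of $W$. Our system has the following axioms, of which the first four are those of~\cite{hn}.

\begin{enumerate}
\item Reflexivity: $A\rhd B$, for $B\subseteq A$.
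\item Augmentation: $A\rhd B\to A,C\rhd B,C$.
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\item Contiguity: $A,B\rhd C\to{\cal B}(U),{\cal B}(W),B\rhd C$, for a cut $(U,W)$ with $A\subseteq U$ and $C\subseteq W$.
\item Rigidity: $\emp\rhd(\Adj(v)\setminus W)\to(\emp\rhd W\ \vee\ W^v\rhd v)$, for $W\subseteq\Adj(v)$.
\item Mirror: $\emp\rhd\Adj(v)\to\bigvee_{W\subseteq\Adj(v)}(v\rhd W^v\ \wedge\ W^v\rhd v)$.
\end{enumerate}

Rigidity says that a player who has non-constant neighbors is determined by them and by their other neighbors. Mirror says that a player surrounded by constant players carries exactly the same information as one of the sets $W^v$.

We write $\vdash_\Gamma\phi$ if $\phi$ follows from these axioms and propositional tautologies by Modus Ponens.

\begin{theorem}\label{main}
For every graph $\Gamma$ and every $\phi\in\Phi(\Gamma)$, we have $\vdash_\Gamma\phi$ if and only if $G\vDash\phi$ for all generic games $G$ over $\Gamma$. If $\nvdash_\Gamma\phi$, then, for suitable finite strategy sets, $\phi$ is false on a nonempty open set of games.
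\end{theorem}

Consequently, $\phi$ is provable exactly when, for every choice of finite strategy sets, it holds for Lebesgue almost all pay-offs.

\begin{theorem}\label{pure}
For every graph $\Gamma$, axioms 1--4 together with the Strictness axiom $\Adj(v)\rhd v$ are sound and complete for the relation $\vDash_p$ in generic games over $\Gamma$.
\end{theorem}

\section{Examples}

We first illustrate the new axioms by three derivations. Reflexivity and Transitivity allow us to enlarge the left side of an atom and to shrink its right side, and we do so without comment.

\begin{proposition}\label{others}
$\vdash_\Gamma (V\setminus\{v\})\rhd v$, for every graph $\Gamma$ and every vertex $v$.
\end{proposition}
\begin{proof}
Rigidity with $W=\Adj(v)$ gives $\emp\rhd\Adj(v)$ or $W^v\rhd v$. In the first case, Mirror gives $W^v\rhd v$ for some other choice of $W$. In both cases $W^v\subseteq V\setminus\{v\}$.
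\end{proof}

\begin{proposition}
Formula (\ref{star}) is provable for the graph $\Gamma_2$ in Figure~\ref{graphs}.
\end{proposition}
\begin{proof}
Assume $\emp\rhd b$ and apply Mirror to $a$. The disjunct for $W=\emp$ gives $\emp\rhd a$. The disjunct for $W=\{b\}$ gives $a\rhd b,c,d$.
\end{proof}

\begin{proposition}
$\vdash_{\Gamma_3}\emp\rhd b\to(\emp\rhd d\vee d\rhd c)$, for the graph $\Gamma_3$ in Figure~\ref{graphs}.
\end{proposition}
\begin{proof}
Apply Rigidity to $v=c$ and $W=\{d\}$. Here $\Adj(c)\setminus W=\{b\}$ and $W^c=\{d\}$.
\end{proof}

\section{Soundness}

\subsection{Regular Equilibria}

Let $s\in\NE(G)$, and let $d_v(s)+1$ be the size of the support of $s_v$. Call the first strategy of this support, in a fixed ordering of $S_v$, the \emph{base} strategy. A distribution on the support is described by the vector $p_v\in X_v=\mathbb R^{d_v(s)}$ of probabilities of the non-base strategies. Let $F_v(p)\in Y_v=\mathbb R^{d_v(s)}$ list the expected pay-offs of these strategies minus that of the base strategy. The function $F_v$ depends only on the vectors $p_w$ with $w\in\Adj(v)$, and it is affine in each of them.

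Put $X_A=\bigoplus_{v\in A}X_v$ and $Y_A=\bigoplus_{v\in A}Y_v$. The map $F=(F_v)_{v\in V}$ vanishes at $s$. Let $J_s:X_V\to Y_V$ be its derivative at $s$. The block $(J_s)_{w,v}:X_v\to Y_w$ is zero unless $v$ and $w$ are adjacent.

\begin{definition}
An equilibrium $s$ is regular if every pure best response to $s$ belongs to the support of its player and $J_s$ is invertible. A game is regular if all its equilibria are.
\end{definition}

The next two lemmas adapt standard arguments of Harsanyi~\cite{harsanyi} and of Blume and Zame~\cite{bz}.

\begin{lemma}\label{continue}
If $G$ is regular, then $\NE(G)$ is finite. For $H$ near $G$, the equilibria of $H$ are distinct profiles $s^H$, one for each $s\in\NE(G)$. The profile $s^H$ depends smoothly on $H$, has the same supports as $s$, and satisfies $s^G=s$.
\end{lemma}
\begin{proof}
The implicit function theorem gives a locally unique solution $s^H$ of the equations $F=0$ of $H$. Strategies outside the supports remain strictly inferior, so $s^H\in\NE(H)$. Now let $H_n\to G$ and $t_n\in\NE(H_n)$. A subsequence of $t_n$ converges to some $s\in\NE(G)$. Its terms eventually have the supports of $s$, and hence equal $s^{H_n}$. Taking $H_n=G$ shows that the compact set $\NE(G)$ is discrete.
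\end{proof}

\begin{lemma}\label{generic}
Let $G$ be generic.
\begin{enumerate}
\item[(a)] $G$ is regular.
\item[(b)] If $s,t\in\NE(G)$ and $P(G,s,t)=0$ for a polynomial $P$ with rational coefficients, then $P(H,s^H,t^H)=0$ for all $H$ near $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
By quantifier elimination~\cite{tarski}, a set of games definable without parameters in the ordered field of reals is a Boolean combination of sets $\{Q>0\}$, where the $Q$ are nonzero polynomials over $\mathbb Q$. No such $Q$ vanishes at $G$. Hence a definable set that contains $G$ contains a neighborhood of $G$.

(a) The set of non-regular games is definable, so it suffices to show that regular games are dense. Add a bonus $z_{v,a}$ to the pay-off of $v$ whenever $v$ plays $a$. The result is still a game over $\Gamma$. For fixed supports, this shifts $F$ by differences of bonuses. By Sard's theorem, zero is a regular value of the shifted map for almost all $z$. If we append an equation saying that a given unused strategy ties with the base strategy, there are more equations than unknowns, and for almost all $z$ there is no solution. Only finitely many supports and strategies need to be considered.

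(b) The property of having exactly $k$ ordered pairs of equilibria at which $P$ vanishes is definable. So the number of such pairs is constant near $G$. By continuity, the pairs at which $P$ does not vanish keep this property. Hence $P$ continues to vanish at all the other pairs.
\end{proof}

\subsection{Soundness of the Axioms}

Axioms 1--3 hold for any set of profiles. The proof of Contiguity in~\cite{hn} applies to mixed equilibria as well, and we recall it.

\begin{lemma}[contiguity]\label{contiguity}
Contiguity holds in every game over $\Gamma$, for both $\vDash$ and $\vDash_p$.
\end{lemma}
\begin{proof}
Assume $A,B\rhd C$, and let equilibria $s,t$ agree on ${\cal B}(U),{\cal B}(W),B$. Let $r$ equal $s$ on $U$ and $t$ on $W$. On each set $\Adj^+(v)$, the profile $r$ coincides with $s$ or with $t$. Hence $r$ is an equilibrium. Since $r=_{A,B}s$, we get $s=_Cr=_Ct$.
\end{proof}

For the rest of this section, fix a generic game $G$. Let $Z$ be the set of its non-constant players, and put
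$$I=Z\setminus\Adj(Z),\qquad N=\Adj(Z)\setminus Z.$$
The key observation is that a player who can tell two equilibria apart can be used to disturb one of them while leaving the other in place.

\begin{lemma}\label{zero}
Let $s,t\in\NE(G)$. If $s_v=t_v$ and $s\ne_{\Adj(w)}t$, then $(J_s^{-1})_{v,w}=0$.
\end{lemma}
\begin{proof}
Choose $q\in\Adj(w)$ with $s_q\ne t_q$, and a function $\lambda$ on $S_q$ with expectation $1$ under $s_q$ and $0$ under $t_q$. Let $z\in Y_w$. Obtain $H_\varepsilon$ by adding $\varepsilon z_a\lambda$ to the pay-off of $w$ for each non-base strategy $a$ in the support of $s_w$. The profile $t$ remains an equilibrium, so $t^{H_\varepsilon}=t$ for small $\varepsilon$. By Lemma~\ref{generic}(b), $s_v^{H_\varepsilon}=t_v$. Thus the derivative $\dot p$ of $s^{H_\varepsilon}$ at $\varepsilon=0$ has $\dot p_v=0$. Differentiating the indifference equations gives $J_s\dot p+z=0$. Therefore $(J_s^{-1})_{v,w}z=0$.
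\end{proof}

\begin{lemma}\label{blocks}
For every $s\in\NE(G)$, the map $J_s$ restricts to an isomorphism $K_s:X_I\to Y_N$. The submatrix of $J_s$ whose rows and columns belong to $Z\setminus I$ is invertible.
\end{lemma}
\begin{proof}
Clearly $J_sX_Z\subseteq Y_{\Adj(Z)}$. If $v\notin Z$ and $w\in\Adj(Z)$, then some equilibrium differs from $s$ on $\Adj(w)$, and it agrees with $s$ at $v$. So Lemma~\ref{zero} gives $J_s^{-1}Y_{\Adj(Z)}\subseteq X_Z$. Thus $J_s$ maps $X_Z$ isomorphically onto $Y_{\Adj(Z)}$.

Subtracting the dimensions that belong to $Z\cap\Adj(Z)=Z\setminus I$, we get $\dim X_I=\dim Y_N$. Since $\Adj(I)\subseteq N$, it follows that $J_sX_I=Y_N$. The submatrix in question represents the induced isomorphism $X_Z/X_I\to Y_{\Adj(Z)}/Y_N$.
\end{proof}

\begin{lemma}\label{affine}
Let $s,t\in\NE(G)$ agree on $\Adj(v)$. Then $s_v$ and $t_v$ have the same support, so their difference is a vector $\xi\in X_v$. If also $s=_{W^v}t$, where $W\subseteq\Adj(v)$, then $(J_s)_{w,v}\xi=0$ for all $w\in W$.
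\end{lemma}
\begin{proof}
By regularity, both supports equal the set of pure best responses of $v$. For $w\in W$, fix the arguments of $F_w$ other than $p_v$ at their common values in $s$ and $t$. The resulting affine function has linear part $(J_s)_{w,v}$. Since $s_w=t_w$, it vanishes at both $s_v$ and $t_v$.
\end{proof}

\begin{lemma}[rigidity]
If $W\subseteq\Adj(v)$, $G\vDash\emp\rhd(\Adj(v)\setminus W)$ and $G\nvDash\emp\rhd W$, then $G\vDash W^v\rhd v$.
\end{lemma}
\begin{proof}
We may assume $v\in Z$. Then $v\in Z\setminus I$ and $\Adj(v)\cap Z\subseteq W$. Let equilibria $s,t$ agree on $W^v$. They also agree on $\Adj(v)$. The vector $\xi$ of Lemma~\ref{affine} lies in the kernel of the invertible submatrix from Lemma~\ref{blocks}. Hence $s_v=t_v$.
\end{proof}

\begin{lemma}[mirror]
If $G\vDash\emp\rhd\Adj(v)$, then $G\vDash v\rhd W^v\wedge W^v\rhd v$ for some $W\subseteq\Adj(v)$.
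\end{lemma}
\begin{proof}
If $v\notin Z$, take $W=\emp$. Otherwise $v\in I$. The players in $I\cup N$ have the same supports in all equilibria, by Lemma~\ref{affine} and the definition of $N$. So all the matrices $K_s$ belong to one space $\cal L$, consisting of the maps $X_I\to Y_N$ whose blocks at non-adjacent pairs are zero.

We claim that a polynomial over $\mathbb Q$ that vanishes at some $K_s$ vanishes on all of $\cal L$. Let $L\in\cal L$ be small. For each $w\in N$, add the coordinates of the vector
$$\sum_{q\in I\cap\Adj(w)}L_{w,q}\,(p_q-p_q(s))$$
to the pay-offs of the corresponding non-base strategies of $w$. Each summand is the expectation of a function on $S_q$, so this defines a game over $\Gamma$. The profile $s$ remains an equilibrium, and $K_s$ becomes $K_s+L$. The entries of $K_s$ are integer polynomials in $G$ and $s$. By Lemma~\ref{generic}(b), our polynomial vanishes on a neighborhood of $K_s$ in $\cal L$, which proves the claim.

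By the claim and Cramer's rule, the set
$$W=\{w\in\Adj(v)\mid (K_s^{-1})_{v,w}\ne0\}$$
does not depend on $s$. Note that $(K_s^{-1})_{v,w}=(J_s^{-1})_{v,w}$ for $w\in N$.

If $s_v=t_v$, then $s=_{\Adj(W)}t$ by Lemma~\ref{zero}. The players in $W$ are constant, so $s=_{W^v}t$. Conversely, if $s=_{W^v}t$, then the vector of Lemma~\ref{affine} satisfies
$$\xi=\sum_{w\in W}(K_s^{-1})_{v,w}(K_s)_{w,v}\,\xi=0.$$
Hence $s_v=t_v$.
\end{proof}

\section{Completeness}

Fix a maximal consistent set $M\subseteq\Phi(\Gamma)$. We construct a regular game $G$ such that every game near $G$ satisfies exactly the formulas in $M$.

\subsection{Open Sets and Chains}

A set $D\subseteq V$ \emph{refutes} the atom $A\rhd B$ if it misses $A$ and meets $B$. We call $D$ \emph{open} if it refutes no atom in $M$. Join two vertices of $D$ if their distance in $\Gamma$ is at most two. The components of the resulting graph are the \emph{pieces} of $D$. A set with exactly one piece is \emph{linked}. The next lemma, implicit in~\cite{hnfull}, uses only axioms 1--4.

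\begin{lemma}\label{open}
Unions of open sets are open, and pieces of open sets are open. Every atom outside $M$ is refuted by a linked open set.
\end{lemma}
\begin{proof}
The claim about unions is immediate. Suppose that a piece $D'$ of an open set $D$ refutes an atom of $M$. Then $A\rhd b\in M$ for some $b\in D'$ and some $A$ that misses $D'$. Put $W=\Adj^+(D')$ and $U=V\setminus W$. By Contiguity,
$${\cal B}(U),{\cal B}(W),(A\cap W)\rhd b\ \in M.$$
Every vertex on the left lies outside $D'$ and within distance two of it, and hence outside $D$. So $D$ refutes this atom, a contradiction.

Finally, let $A\rhd B\notin M$. By axioms 1--3, the set $\{v\mid A\rhd v\notin M\}$ is open and refutes $A\rhd B$. So does one of its pieces.
\end{proof}

From now on, $Z$ is the union of all open sets, and $I=Z\setminus\Adj(Z)$. Thus $\emp\rhd B\in M$ exactly when $B$ misses $Z$. A vertex of $D$ is \emph{isolated in $D$} if it has no neighbor in $D$.

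\begin{definition}
A neighbor $w$ of a vertex $v\in Z$ is admissible for $v$ if either $v\notin I$ and $w\in Z$, or $v\in I$ and $v\rhd\Adj(w)\in M$.
\end{definition}

\begin{definition}
A chain in an open set $D$ is a sequence $v_0,\dots,v_l\in D$, where $l\ge0$, together with a partner $v'\in D\setminus\{v_0\}$. For $i\ge1$, the vertex $v_i$ must be isolated in $D$, differ from $v_{i-1}$, and have an admissible neighbor $w_i$ adjacent to $v_{i-1}$. In addition, one of the following must hold:
\begin{itemize}
\item[(E)] $v_0$ and $v'$ are adjacent;
\item[(T)] $v_0$ and $v'$ are isolated in $D$ and have a common neighbor $w_0$ that is admissible for both.
\end{itemize}
\end{definition}

If $i\ge1$ and $v_i\notin I$, then $w_i\in Z$, so $v_{i-1}\notin I$. Thus the vertices outside $I$ form an initial segment of a chain. Similarly, $v_0\in I$ if and only if $v'\in I$. The two new axioms are used only in the following lemma.

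\begin{lemma}\label{chain}
Every vertex of an open set $D$ is the last vertex of a chain in $D$.
\end{lemma}
\begin{proof}
Let $v$ be isolated in $D$. There is a set $W$ of admissible neighbors of $v$ with $W^v\rhd v\in M$. For $v\notin I$, this is Rigidity with $W=\Adj(v)\cap Z$. For $v\in I$, it follows from Mirror. The open set $D$ meets $W^v$ and misses $W$. So we can choose an admissible neighbor $w(v)$ of $v$ and a vertex $q(v)\in D\setminus\{v\}$ adjacent to $w(v)$.

Iterate $q$, starting at the given vertex. If we reach a vertex that is not isolated in $D$, then the sequence read backwards is a chain of type (E). Otherwise we reach a vertex $v_0$ on a cycle of $q$. Put $v'=q(v_0)$ and $w_0=w(v_0)$. It remains to show that $w_0$ is admissible for $v'$.

If $v_0\notin I$, this holds because $w_0\in Z$. If $v_0\in I$, then the whole cycle lies in $I$, since $q$ maps vertices outside $I$ to vertices outside $I$. Then $v\rhd q(v)\in M$ for each $v$ on the cycle. By Transitivity, $v'\rhd v_0\in M$, and so $v'\rhd\Adj(w_0)\in M$.
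\end{proof}

\subsection{Signals}

Let $D_1,\dots,D_m$ be all the linked open sets, and let $Z_j$ be the piece of $Z$ that contains $D_j$. For each $j$ we introduce two \emph{signals} with values in $\{-1,0,1\}$:
\begin{itemize}
\item $\alpha_j$ has domain $Z_j$. It is \emph{enabled} if $\alpha_i=-1$ for all $i<j$ with $Z_i=Z_j$.
\item $\beta_j$ has domain $D_j$. It is \emph{enabled} if $\alpha_j=1$.
\end{itemize}
A \emph{state} is an assignment of values in which every disabled signal equals $-1$. In a state, each piece of $Z$ has at most one signal $\alpha_j\ne-1$, and hence at most one enabled $\beta_j$.

The equilibria of $G$ will correspond to the states. The strategy of a player will record exactly the signals whose domains contain that player. Thus the signals $\alpha_j$ select a set $D_j$, and $\beta_j$ then changes the strategies on that set alone.

\subsection{The Game}

The construction borrows three ideas. Enforcing an equation through the indifference of another player is standard~\cite{universality,dgp}. Our bistable system of equations is a version of the toggle switch of~\cite{toggle}. Removing equilibria by strategies that are unused in the surviving equilibrium is in the spirit of~\cite{glp}.

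\medskip\noindent{\bf Parts and readings.}
The strategy set of a player is a product of finite sets, called its \emph{parts}. A player without parts has a single strategy. A \emph{reading} at $v$ is a sum of real functions of single parts of $v$.

Each part has its own pay-off, and a player receives the sum of the pay-offs of its parts. Every term in the pay-off of a part will be a function of that part, multiplied by readings at distinct neighbors of its owner. Hence expected pay-offs depend only on the marginal distributions of the parts. A profile is an equilibrium exactly when each marginal is a best response for its part. When a profile is fixed, we use the same symbol for a reading and its expectation.

We build the signals in the order $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$. For a signal $\gamma$ and each $v$ in its domain, we will define readings $\chi^\gamma_{v,0}$ and $\chi^\gamma_{v,1}$. In equilibrium they will be the indicators of $\gamma=0$ and $\gamma=1$. When we come to $\alpha_j$ or $\beta_j$, each $v\in Z_j$ therefore already has a \emph{gate} reading
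$$g_v=\sum_{i<j,\ Z_i=Z_j}\bigl(\chi^{\alpha_i}_{v,0}+\chi^{\alpha_i}_{v,1}\bigr)\quad\text{for }\alpha_j,
\qquad\qquad g_v=1-\chi^{\alpha_j}_{v,1}\quad\text{for }\beta_j.$$
It will equal $0$ if the signal is enabled and $1$ otherwise.

\medskip\noindent{\bf Variables and pools.}
We will introduce real \emph{variables} $x_k$. Each has a \emph{holder}, isolated in the domain of its signal, and a \emph{checker}, which is an admissible neighbor of the holder. Each also has a \emph{drift} $f_k$, a function of the strategies of the checker's neighbors. The following pay-offs serve to enforce $f_k=0$.

The variables with holders in $I$ form the \emph{permanent pool}. This includes all variables of the signals $\alpha_j$. The other variables of $\beta_j$ form the \emph{temporary pool} of $\beta_j$. Their holders and checkers lie in $Z_j\setminus I$. Let $n$ be the total number of variables, which will depend only on the choice of chains and trees below. Put $R=41n$.

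A player who holds $d\geq1$ variables of a pool gets the part $\{0,Re_1,\dots,Re_d\}\subset\mathbb R^d$, whose coordinates are these variables $x_k$. A player who checks $d\geq1$ variables of a pool gets the part $\{e_1,\dots,e_d,-\mathbf 1\}\subset\mathbb R^d$, with corresponding coordinates $y_k$. The pay-offs of these two parts are, respectively,
\begin{equation}\label{poolpay}
\sum_{k\text{ held}}x_ky_k\qquad\text{and}\qquad\sum_{k\text{ checked}}y_kf_k.
\end{equation}
Both parts are vertex sets of simplices, so a distribution on either is determined by its mean.

In a temporary pool, a holder also receives $\Lambda g_w$ for choosing $0$, where $w$ is one of its checkers. A checker also receives $\Lambda g_v$ for choosing $-\mathbf 1$, where $v$ is one of its holders. The constant $\Lambda$ is chosen last and exceeds twice every absolute value taken by the sums~(\ref{poolpay}). If the gates equal $1$, then these two choices are strict best responses, and we call the pool \emph{frozen}. A pool is \emph{active} if it is permanent or its gates equal $0$.

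\medskip\noindent{\bf Cells.}
A \emph{cell} is placed at the beginning of a chain. It has an \emph{output} $o_0$, which is a reading at $v_0$. It is influenced by a \emph{push} $\pi\in\{-1,0,1\}$, a part of $v'$ whose pay-off is specified later.

For a chain of type (E) we use an \emph{edge cell}. The players $v_0$ and $v'$ get parts $\eta,\eta'\in\{-1,1\}$ with pay-offs
$$\eta\,(\eta'+2\pi-4g_{v'})\qquad\text{and}\qquad\eta'\eta.$$
The output is $o_0=\eta$.

For a chain of type (T) we use a \emph{toggle}. Player $v_0$ holds new variables $x_1,x_2$, and player $v'$ holds new variables $x_3,x_4$. All four are checked by $w_0$. With square brackets denoting indicators, the drifts are
\begin{align*}
f_1&=9-(1+x_4)x_1, & f_2&=x_1/2-(1+x_4)x_2+11\,[\pi=1],\\
f_3&=9-(1+x_2)x_3, & f_4&=x_3/2-(1+x_2)x_4+11\,[\pi=-1].
\end{align*}
The output is $o_0=(4x_2-5)/3$.

Fix a distribution of $\pi$. A \emph{solution} of an edge cell is a pair of mutual best responses when $g_{v'}=0$. A \emph{solution} of a toggle is a nonnegative zero of its expected drifts.

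\begin{lemma}\label{cell}
\begin{enumerate}
\item[(a)] If $\pi=0$ surely, a cell has exactly three solutions, called positions $-1$, $0$ and $1$. Their outputs are $-1$, a number in $(-\frac12,\frac12)$, and $1$. For a toggle, the derivative of the drifts is invertible in each position, and the three points $(x_1,x_2)$ are affinely independent.
\item[(b)] Let $\sigma\in\{-1,1\}$. If $\pi\in\{0,\sigma\}$ surely, then $\sigma o_0\ne\frac12$ in every solution. If $\pi=\sigma$ surely, then $\sigma o_0>\frac12$ in every solution.
\end{enumerate}
\end{lemma}
\begin{proof}
An edge cell without a push is a coordination game, with solutions $\eta=\eta'\in\{-1,0,1\}$. Let $\pi\in\{0,\sigma\}$ surely. Then $\sigma\eta>0$ forces $\eta'=\sigma$, which forces $\eta=\sigma$. If $\pi=\sigma$ surely, then $\eta=\sigma$ is strictly dominant. This proves both claims for edge cells.

For a toggle, write $a=x_2$, $b=x_4$ and $h(z)=9/(2(1+z)^2)$. Let $\mu_\pm$ be the probability of $\pi=\pm1$. The drifts vanish exactly when
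$$x_1=\frac9{1+b},\qquad x_3=\frac9{1+a},\qquad a=h(b)+\frac{11\mu_+}{1+b},\qquad b=h(a)+\frac{11\mu_-}{1+a}.$$

(a) Here $a(1+b)^2=b(1+a)^2=9/2$, whence $(a-b)(1-ab)=0$. So $(a,b)$ is $(\frac12,2)$, $(\rho,\rho)$ or $(2,\frac12)$, where $\rho(1+\rho)^2=9/2$ and $1<\rho<1.1$. The outputs are as stated. The three points $(x_1,x_2)$ lie on the parabola $x_2=x_1^2/18$, so they are affinely independent.

The three values of $a$ are the nonnegative fixed points of $T=h\circ h$. At a fixed point,
$$T'(a)=\frac{4ab}{(1+a)(1+b)}.$$
This equals $8/9$ in positions $\pm1$ and exceeds $1$ in position $0$. Eliminating $x_1,x_3,x_4$ by means of $f_1,f_3,f_4$ uses nonzero pivots and turns $f_2$ into $(1+h(a))(T(a)-a)$. Since $T'(a)\ne1$, the derivative of the drifts is invertible. We also see that $T(a)<a$ on $(\frac12,\rho)$ and $T(a)>a$ on $(\rho,2)$.

(b) If $\mu_-=0$, then $a\ge T(a)$. So $a\ne13/8$, that is, $o_0\ne\frac12$. If $\mu_+=1$, then $b=h(a)\le9/2$, so $a\ge2$ and $o_0\ge1$.

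If $\mu_+=0$, then $a=h(b)\le T(a)$, because $h$ is decreasing. So $a\ne7/8$, that is, $o_0\ne-\frac12$. If $\mu_-=1$, then $a\le9/2$ gives $b\ge2$. Hence $a\le\frac12$ and $o_0\le-1$.
\end{proof}

\noindent{\bf Registers.}
Let $v$ lie in the domain $D$ of a signal, and let $w$ be a neighbor of $v$. Let $\theta_1,\theta_{-1}$ be two readings at a neighbor of $w$, called \emph{orders}. A \emph{register} at $v$, controlled by $w$, is built on a chain $v_0,\dots,v_l=v$ in $D$. It consists of the following new parts and variables.

\begin{enumerate}
\item A cell at the beginning of the chain, with output $o_0$.
\item For $i=1,\dots,l$, a \emph{link}. This is a variable $x$ held by $v_i$ and checked by $w_i$, with drift $2+o_{i-1}/\kappa-x$. Here $\kappa\ge1$ is an upper bound for $|o_{i-1}|$. Its output is $o_i=\kappa(x-2)$, so that $o_i=o_{i-1}$ when the drift vanishes. The output of the register is $o=o_l$.
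\item A \emph{controller}. This is a part $\{-1,0,1\}$ of $w$. Choosing $0$ pays $0$, and choosing $\sigma=\pm1$ pays
$$\tfrac12-\sigma o-\kappa'(1-\theta_\sigma),\qquad\text{where }\kappa'>\tfrac12+\max|o|.$$
\item \emph{Relays} along a walk from $w$ to $v'$. Each subsequent vertex of the walk gets a part $\{-1,0,1\}$, which is paid $1$ for matching the preceding part and $0$ otherwise. The first part in this sequence is the controller, and the last is the push of the cell.
\end{enumerate}

We make one adjustment. Whenever an output $o_i$, with $i\geq0$, is defined from a temporary variable, we add to it at once the multiple of $g_{v_i}$ that makes it equal to $-1$ when the pool is frozen. This has no effect when the pool is active.

\medskip\noindent{\bf Assembling a signal.}
Let $\gamma$ have domain $D$. By Lemma~\ref{chain}, some vertex $r\in D$ is the beginning of a chain, and hence has a chain with $l=0$. On this chain build a register, the \emph{source} of $\gamma$. It is controlled by any neighbor of $r$, with orders $\theta_1=0$ and $\theta_{-1}=g_r$.

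If the source has a toggle, let $\chi^\gamma_{r,\tau}$, for $\tau=0,1$, be the affine function of $(x_1,x_2)$ that equals $1$ in position $\tau$ and $0$ in the other positions. If the toggle is temporary, add the multiple of $g_r$ that makes this reading vanish when the pool is frozen.

If the source has an edge cell, give $r$ a \emph{decoding} part $\nu\in\{-1,0,1\}$ with pay-off $2\nu\eta'-\nu^2$, and put $\chi^\gamma_{r,\tau}=[\nu=\tau]$. In each position of the cell, the unique best response $\nu$ is that position.

Since $D$ is linked, it has a spanning tree rooted at $r$ whose edges join vertices at distance at most two in $\Gamma$. Proceed down this tree. For a vertex $v$ with parent $q$, and for each $\tau\in\{0,1\}$, do the following.
\begin{itemize}
\item If $q$ and $v$ are adjacent in $\Gamma$, give $v$ a \emph{copying} part $\zeta\in\{0,1\}$ with pay-off $\zeta(2\chi^\gamma_{q,\tau}-1)$. Put $\chi^\gamma_{v,\tau}=\zeta$.
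\item Otherwise build a register at $v$, controlled by a common neighbor of $q$ and $v$, with orders $\theta_1=\chi^\gamma_{q,\tau}$ and $\theta_{-1}=1-\chi^\gamma_{q,\tau}$. Put $\chi^\gamma_{v,\tau}=(1+o)/2$.
\end{itemize}
This completes the definition of the game $G$ over $\Gamma$.

\subsection{Equilibria of the Game}

\begin{lemma}\label{pool}
All parts of an active pool play best responses if and only if $f_k=y_k=0$ for all its variables. In that case these parts have full support.
\end{lemma}
\begin{proof}
If $f_k=y_k=0$ for all $k$, then all parts of the pool are indifferent. Conversely, assume that they play best responses. Fix a holder, with mean vector $x$ and vector $f$ of expected drifts. The formulas for toggles and links show that $f_k\ge0$ whenever $x_k=0$, and that
\begin{equation}\label{mass}
\sum_{k\text{ held}}f_k\le20n-\frac12\sum_{k\text{ held}}x_k.
\end{equation}
The right side is negative when $\sum x_k=R$. Hence $x+\varepsilon f$ lies in the holder's simplex for small $\varepsilon>0$. Optimality of $x$ gives $\sum_{k\text{ held}}y_kf_k\le0$. Summing over the holders, we see that the total pay-off of the checkers is at most zero.

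The simplex of a checker contains the origin in its interior. So its optimal pay-off is nonnegative, and it is positive unless all its drifts vanish. Therefore all $f_k$ vanish. The formulas for the drifts now give $x_k>0$, and (\ref{mass}) gives $\sum_{k\text{ held}}x_k<R$. Each holder thus maximizes a linear function at an interior point, so all $y_k$ vanish. All the means are interior, which gives full support.
\end{proof}

We may therefore describe the \emph{conditions} of a register as follows. Its active variables satisfy $f_k=y_k=0$, its frozen variables have their frozen values, and its parts outside the pools play best responses.

\begin{lemma}\label{register}
Suppose that the gates of a signal have a common value $g\in\{0,1\}$. Suppose that the orders of one of its registers lie in $\{0,1\}$, are not both $1$, and satisfy $\theta_{-1}\ge g$.

If $\theta_\sigma=1$, then the conditions of the register have exactly one solution, and its output is $\sigma$. If both orders are $0$, they have exactly three solutions, one for each position of the cell. In all these solutions, the controller and the relays play $0$ as strict best responses.
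\end{lemma}
\begin{proof}
First let $g=1$ and $v_0\notin I$. An edge cell has $\eta=\eta'=-1$ regardless of the push, and a toggle is frozen. Temporary links are frozen, and permanent links copy the preceding output. So $o=-1$. Since $\theta_{-1}=1$ and $\theta_1=0$, both nonzero choices of the controller have negative pay-off. The controller, and then each relay, strictly prefers $0$.

In the remaining cases all variables of the register are active, Lemma~\ref{cell} applies, and $o=o_0$. If both orders are $0$, the controller strictly prefers $0$ whatever the output. There is no push, and Lemma~\ref{cell}(a) gives the claim.

Let $\theta_\sigma=1$. The controller does not use $-\sigma$, and so neither do the relays. By Lemma~\ref{cell}(b), $\sigma o\ne\frac12$. If $\sigma o<\frac12$, then the controller and all relays play $\sigma$ surely, contradicting the same lemma. Hence $\sigma o>\frac12$, so they all strictly prefer $0$. By Lemma~\ref{cell}(a), the cell is in position $\sigma$. Conversely, this configuration satisfies all the conditions.
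\end{proof}

\begin{lemma}\label{states}
The equilibria of $G$ are in bijection with the states. In each equilibrium, every player randomizes in at most one part. For two equilibria $s,t$, the set $\Delta(s,t)$ is the union of the domains of the signals on which their states differ.
\end{lemma}
\begin{proof}
Solve the equilibrium conditions signal by signal. Assume that the readings $\chi$ of the earlier signals are the indicators of their values. Then the gates of the next signal $\gamma$ all equal $0$ if it is enabled and $1$ otherwise. By Lemma~\ref{register}, the source has three solutions in the first case, and we let the position be the value of $\gamma$. In the second case it has one solution, and we let $\gamma=-1$. In both cases $\chi^\gamma_{r,\tau}=[\gamma=\tau]$.

Going down the tree, each copying part and each register has a unique solution, with $\chi^\gamma_{v,\tau}=[\gamma=\tau]$. The hypothesis $\theta_{-1}\ge g$ holds because both indicators vanish for a disabled signal. All resulting values of variables lie in $[0,9]$, so together they lie in the holders' simplices. Thus the systems of equilibrium marginals are in bijection with the states.

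The parts that randomize are exactly the following:
\begin{enumerate}
\item[(i)] The parts of the permanent pool. Their owners are holders in $I$ and checkers outside $Z$.
\item[(ii)] The parts of the temporary pool of $\beta_j$, when $\alpha_j=1$. Their owners lie in $Z_j\setminus I$. The holders are isolated in $D_j$, and the checkers lie outside $D_j$.
\item[(iii)] The two parts of an edge cell in the source of a signal with value $0$. Their owners are adjacent vertices in the domain of that signal.
\end{enumerate}
A piece of $Z$ has at most one $\alpha_j\ne-1$. If $\alpha_j=0$, then in this piece only $\alpha_j$ contributes to (iii), and nothing contributes to (ii). If $\alpha_j=1$, then only $\beta_j$ contributes, and the owners in (ii) and (iii) are different. So each player randomizes in at most one part. In particular, the marginals determine the mixed strategies.

Finally, the readings $\chi$ at $v$ reveal every signal whose domain contains $v$. Conversely, these signals determine all marginals at $v$. Controllers, relays and permanent checkers do not vary. A temporary checker of $\beta_j$ lies in $Z_j$ and depends only on $\alpha_j$. Every other part or variable of a signal is owned within its domain. It depends only on the value of that signal and, for $\beta_j$, on $\alpha_j$.
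\end{proof}

\begin{lemma}\label{regular}
The game $G$ is regular.
\end{lemma}
\begin{proof}
Fix an equilibrium. The parts listed in (i)--(iii) have full support. All other parts play strict best responses, by the analysis above. So every pure best response of a player is in its support.

Restrict the game to the supports. All pushes are then constant. So are the gates at vertices outside $I$. Indeed, such a vertex is not isolated in its piece of $Z$, so its readings for the signals $\alpha_i$ come from decoding parts, copying parts, or edge cells in positions $\pm1$. Gates at vertices of $I$ enter only the pay-offs of controllers.

Use the means of the randomizing parts as coordinates. Up to invertible linear changes, the indifference equations are $y_k=0$ and $f_k=0$ for the active variables, and $\eta'=\eta=0$ for the cells in (iii). Order each register along its chain. The derivative of this system is then block triangular. Its diagonal blocks are entries $\pm1$ and the derivatives of toggles, which are invertible by Lemma~\ref{cell}(a).
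\end{proof}

\begin{lemma}\label{differences}
For $s,t\in\NE(G)$, the intersection of $\Delta(s,t)$ with a piece of $Z$ is empty, or the whole piece, or a set $D_j$ such that $\alpha_j=1$ in both states. Every set $\Delta(s,t)$ is open, and every $D_j$ is of this form.
\end{lemma}
\begin{proof}
If the states differ on a signal $\alpha_i$ of the piece, the intersection is the whole piece. Otherwise they can differ there only on its enabled signal $\beta_j$. Since $\Delta(s,t)\subseteq Z$, it is open by Lemma~\ref{open}. To obtain $D_j$, take the two states with $\alpha_j=1$, $\beta_j=\pm1$, and all other signals equal to $-1$.
\end{proof}

\subsection{Perturbing the Pay-offs}

Regularity makes each equilibrium survive a perturbation. We also need the agreements between equilibria to survive. A count of dimensions suffices for this.

\begin{lemma}\label{balance}
Let $s,t$ be equilibria of a regular game, and let $D=\Delta(s,t)$. If
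\begin{equation}\label{count}
\sum_{v\in D}d_v(s)=\sum_{w\in\Adj(D)}d_w(s),
\end{equation}
then $\Delta(s^H,t^H)=D$ for all nearby games $H$.
\end{lemma}
\begin{proof}
A player $w\notin\Adj(D)$ has the same best responses in $s$ and $t$, and hence the same support. So $s$ and $t$ share the equations $F_w=0$ for $w\notin\Adj(D)$. These equations involve only the unknowns $p_v$ with $v\notin D$. By~(\ref{count}), they form a square system. Its derivative is invertible, since the corresponding rows of $J_s$ are independent and vanish in all other columns.

For $H$ nearby, this system has a unique solution near the common restriction of $s$ and $t$ to $V\setminus D$. So $s^H$ and $t^H$ agree outside $D$. They differ at every vertex of $D$ by continuity.
\end{proof}

\begin{lemma}\label{balanced}
Every pair of equilibria of $G$ satisfies~(\ref{count}).
\end{lemma}
\begin{proof}
Let $D=\Delta(s,t)$. Form a multigraph with one edge between the holder and the checker of each variable active in $s$, and one edge between the players of each edge cell that randomizes in $s$. The degree of $v$ is $d_v(s)$. It suffices to prove, for each edge and each ordering $(v,w)$ of its ends, that
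$$v\in D\iff w\in\Adj(D).$$
The forward implication holds because $v$ and $w$ are adjacent in $\Gamma$. Assume $w\in\Adj(D)$.

Suppose that the edge comes from a permanent variable. Its holder lies in $I$, and hence outside $\Adj(D)$. So $v$ is the holder and $w$ is the checker. Admissibility gives $v\rhd\Adj(w)\in M$. The open set $D$ meets $\Adj(w)$, so it contains $v$.

Any other edge has both ends in one piece of $Z$, and $D$ meets this piece. If $D$ contains the piece, we are done. Otherwise, by Lemma~\ref{differences}, it meets the piece in a set $D_j$ with $\alpha_j=1$, and the edge belongs to $\beta_j$. For an edge cell, both ends lie in $D_j$. For a variable, the holder is isolated in $D_j$, so it lies outside $\Adj(D)$. Thus the holder is $v$, and $v\in D_j$.
\end{proof}

\noindent{\sf Proof of Theorem~\ref{main}.}
Soundness was shown in Section~5. Suppose that $\nvdash_\Gamma\phi$. Choose a maximal consistent set $M$ containing $\neg\phi$, and construct $G$ as above. By Lemmas~\ref{continue}, \ref{regular}, \ref{balance} and~\ref{balanced}, all games $H$ in a neighborhood of $G$ have the same sets $\Delta(s,t)$ as $G$.

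By Lemma~\ref{differences}, these sets are open and include all linked open sets. By Lemma~\ref{open}, an atom is true in $H$ exactly when it belongs to $M$. This extends to all formulas, because $M$ is maximal and consistent. So $\phi$ is false throughout the neighborhood, which contains generic games.\hfill$\boxtimes$

\section{Pure Equilibria}

\noindent{\sf Proof of Theorem~\ref{pure}.}
In a generic game, each player has a unique best response to each pure profile. This gives Strictness. Contiguity holds by Lemma~\ref{contiguity}.

For completeness, let $M$ be maximal and consistent in this system. Lemma~\ref{open} still applies. By Strictness, no vertex is isolated in an open set. For each linked open set $D$, define a game in which every player chooses $0$ or $1$. A player is paid $1$ for following the rule below and $0$ otherwise.
\begin{itemize}
\item A player outside $D$ chooses $1$ exactly when two of its neighbors in $D$ disagree.
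\item A player in $D$ chooses $1$ exactly when all its neighbors in $D$ choose $1$ and all its other neighbors choose $0$.
\end{itemize}
Consider a pure equilibrium. If a player outside $D$ chose $1$, all its neighbors in $D$ would choose $0$, contrary to its rule. So all players outside $D$ choose $0$, and vertices of $D$ with a common neighbor outside $D$ agree. Adjacent vertices of $D$ agree by the second rule. As $D$ is linked, the profile is constant on $D$. Both constants give equilibria, since no vertex is isolated in $D$.

As in~\cite{hnfull}, take the product of these games and add their pay-offs. The sets $\Delta(s,t)$ for pure equilibria of the product are exactly the unions of linked open sets. Best responses to pure profiles are unique, so all nearby games have the same pure equilibria. By Lemma~\ref{open}, a nearby generic game satisfies exactly the formulas of $M$ under $\vDash_p$.\hfill$\boxtimes$

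\section{Complexity}

A family $\cal D$ of linked sets defines a truth assignment: an atom is true if no member of $\cal D$ refutes it. An assignment that satisfies all axioms makes every provable formula true.

\begin{lemma}\label{family}
Every family of linked sets satisfies axioms 1--4. A family that consists of one linked set $D$ with $|D|\ge2$ satisfies axioms 1--6.
\end{lemma}
\begin{proof}
Axioms 1--3 are immediate. A linked set that meets both sides of a cut meets one of the two borders. So a linked set that refutes the conclusion of Contiguity lies in $W$, and it refutes the premise as well.

Now consider a single set $D$. Rigidity holds because either $W$ misses $D$ or $W^v$ meets $D$. For Mirror, take $W=\emp$ if $v\notin D$, and $W=\Adj(v)$ if $v\in D$.
\end{proof}

For example, the set $\{a,c\}$ in $\Gamma_1$ yields, by Theorem~\ref{main}, the games promised in the introduction. In $\Gamma_2$, each of the sets $\{a,c\}$ and $\{c,d\}$ satisfies all the axioms, but the family of both violates~(\ref{star}). The models of a Horn theory are closed under intersecting their sets of true atoms. So our logic for $\Gamma_2$ has no axiomatization by Horn formulas. This has a computational cost.

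\begin{theorem}
Given a graph $\Gamma$, a set of atoms $\Sigma$ and atoms $\phi_1,\dots,\phi_k$, consider the problem of deciding whether $\bigwedge\Sigma\to\phi_1\vee\dots\vee\phi_k$ is provable. For axioms 1--4, it is solvable in polynomial time. For axioms 1--6, it is solvable in polynomial time if $k=1$, and it is coNP-complete for each fixed $k\ge2$.
\end{theorem}
\begin{proof}
A \emph{witness} for an atom is a linked set that refutes it and refutes no member of $\Sigma$. By Lemmas~\ref{open} and~\ref{family}, the formula is unprovable from axioms 1--4 exactly when each $\phi_i$ has a witness. Using Lemma~\ref{chain} as well, for $k=1$ it is unprovable from axioms 1--6 exactly when $\phi_1$ has a witness with at least two elements.

To find the largest witness for $A\rhd B$ that contains a given $b\in B$, start with $V\setminus A$. Repeatedly delete the right side of any refuted member of $\Sigma$, and all pieces that do not contain $b$. No element of a witness containing $b$ is ever deleted. The process either loses $b$ or stops at a witness. This proves both polynomial bounds.

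For membership in coNP, suppose that a maximal consistent set $M$ contains the negation of the formula. Let $\cal D$ consist of the pieces of $Z$ and one open witness for each $\phi_i$. This family falsifies the formula. It satisfies all atoms of $M$ and has the same constant players as $M$, so it satisfies Rigidity and Mirror. As a certificate, take $\cal D$ and a suitable set $W$ for each instance of Mirror. It can be checked in polynomial time, since Rigidity needs to be tested only for $W=\Adj(v)\cap\bigcup\cal D$.

For hardness, take a formula in conjunctive normal form with at least one variable. The graph has vertices $z$ and $c$, a vertex $v_i$ for each variable, and vertices $\ell$ and $w_\ell$ for each literal. Join $z$ to $c$. For each of the two literals $\ell$ of the $i$-th variable, add the path $c,\ell,w_\ell,v_i$. Let $\Sigma$ consist of the atoms
$$\emp\rhd w_\ell,\qquad z\rhd v_i,\qquad v_i\rhd z,\qquad C\rhd c,$$
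where $C$ ranges over the clauses, viewed as sets of literals. We claim that $\bigwedge\Sigma\to(\emp\rhd z\vee z\rhd c)$ is unprovable exactly when the given formula is satisfiable.

Let a maximal consistent set $M$ contain $\Sigma$ and neither disjunct. Then $\emp\rhd v_i\notin M$, so Mirror holds at $v_i$ with a nonempty $W$. Hence $v_i\rhd\ell$, and therefore $z\rhd\ell$, belongs to $M$ for some literal $\ell$ of the $i$-th variable. Make one such literal false for each $i$. If all literals of a clause $C$ were false, then $M$ would contain $z\rhd C$ and hence $z\rhd c$. So every clause is satisfied.

Conversely, take a satisfying assignment. Let $\cal D$ consist of two linked sets: all vertices other than the $w_\ell$, and $c$ together with the true literals. This family satisfies $\Sigma$ and refutes both disjuncts. Rigidity is trivial at $v_i$ and $w_\ell$. It holds at any other vertex because each member of $\cal D$ containing that vertex also contains one of its neighbors. The premise of Mirror holds only at the vertices $v_i$. There we take $W=\{w_\ell\}$, where $\ell$ is the false literal.
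\end{proof}

\section{Conclusion}

We have axiomatized functional dependence in both mixed and pure equilibria of generic finite games over a given graph. Games with unrestricted pay-offs correspond to complete graphs. There $W^v=V\setminus\{v\}$ for every nonempty $W\subseteq\Adj(v)$, so Rigidity and Mirror reduce to Proposition~\ref{others}. In that case the pure and the mixed logics coincide: both are given by Armstrong's axioms and $(V\setminus\{v\})\rhd v$. The difference between them, and the need for disjunctive laws, are effects of the dependency graph. Our completeness proof for mixed equilibria uses large strategy sets, and it leaves open which further laws hold when the number of strategies is bounded.

\end{document}
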